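\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\allowdisplaybreaks

\title{\LARGE\bf Rigidity of Time-Domain Proxies for the $H_2$ Norm\\ and the Cost of Self-Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The impulse-to-energy and energy-to-peak gains are the standard time-domain substitutes for the $H_2$ norm. Both equal the $H_2$ norm on scalar systems, but passing to the dual system exchanges them. We ask whether other signal norms give a better proxy. We consider all norms which are shift invariant and monotone in the pointwise Euclidean magnitude of the signal. Within this class, the two standard pairs are, up to scaling, the only ones whose gain equals the $H_2$ norm on stable scalar systems. If the gain agrees with the $H_2$ norm only within a factor $K$, then the signal norms are within a factor $O(K^2\log 2K)$ of a standard pair, and the exponent $2$ is optimal. For every such gain, the worst-case ratio between a system and its dual is at least $\sqrt n$ on systems with up to $n$ channels, which is the value for the standard proxies. Finally, for gains dominated by the $H_2$ norm on all stable scalar systems, we determine up to logarithms the trade-off between accuracy and dual symmetry on transport equations with $N$ output cells. In particular, a self-dual gain must lose a factor of order $N^{1/4}/\log^2N$, while the $L_{4/3}$ to $L_4$ gain loses at most $6N^{1/4}$.
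\end{abstract}

\section{Introduction}

Convex controller synthesis relies on a performance measure which can be evaluated on the dual of the closed-loop system. When transfer functions are unavailable, that measure should also be an induced gain between time-domain signal norms. The $H_\infty$ norm has both properties. For the $H_2$ norm, one uses instead the impulse-to-energy gain $\norm{G}_{2,i}$~\cite{iwasaki} or the energy-to-peak gain $\norm{G}_{\infty,2}$~\cite{wilson,rotea}. These are induced by the input and output norms $(L_1,L_2)$ and $(L_2,L_\infty)$, and both equal the $H_2$ norm for single-input single-output (SISO) systems.

Neither proxy is preserved by the map from $G$ to its dual $G^\top$. Braghini, Thomas, Shivakumar, Velni and Peet~\cite{braghini} work around this by treating the two together. For Partial Integral Equations (PIEs), they prove $\norm{G}_{2,i}=\norm{G^\top}_{\infty,2}$ and derive primal and dual operator inequalities for each proxy. Related ODE identities appear in~\cite{chbw,peregudin}. The other two gains in~\cite[Table~I]{braghini}, energy-to-energy and impulse-to-peak~\cite{thomas}, are self-dual but are not comparable to the $H_2$ norm. The natural improvement would be a third proxy which is self-dual, or at least closer to being so. There are many candidate signal norms, including Lorentz, Orlicz and moving-window norms, and their sums and intersections.

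Earlier work does not appear to decide this question. Formulae and bounds for particular pairs of Lebesgue norms are given in~\cite{wilson,lubalas,chbw}. The Frobenius matrix norm is not induced~\cite{frobenius}, but that obstruction is absent for SISO systems. The characterization of the $H_2$ norm in~\cite{zhou} uses spectral and power seminorms on persistent signals. In harmonic analysis, oscillating kernels are a classical means of separating spaces of convolution operators between Lebesgue spaces~\cite{hormander,cowling}, and optimal Young inequalities are known for various rearrangement-invariant spaces, e.g.~\cite{krepela}. There the signal spaces are given. Here the space of kernels is given, and the signal spaces are the unknowns.

In this paper, we solve this inverse problem for all shift-invariant norms which are monotone in the pointwise Euclidean magnitude of the signal. We call these \emph{time-domain norms}. No invariance under rearrangement or time scaling is assumed. First, we show that $(L_1,L_2)$ and $(L_2,L_\infty)$ are the only pairs which reproduce the SISO $H_2$ norm, either exactly (Thm.~\ref{thm:exact}) or up to constants (Thm.~\ref{thm:rigid}). Second, we show that none of the equivalent pairs has a smaller worst-case ratio between a system and its dual (Thm.~\ref{thm:asym}). Third, we consider gains which are only required to be dominated by the SISO $H_2$ norm. On transport equations with $N$ output cells, their loss of accuracy $K_N$ and their asymmetry $D_N$ satisfy
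\[
K_N^2D_N\ge c\sqrt N/\log^4N,
\]
and Lebesgue pairs attain this trade-off up to the logarithm (Thms.~\ref{thm:lower} and~\ref{thm:upper}).

The main test system has an impulse response with random signs. A time-domain gain can detect a fixed fraction of its energy only if the input, or the signal paired with the output, behaves like a few impulses. To prove this we use Maurey's sampling argument and Dudley's chaining, in the way they are used for random Fourier and circulant matrices in~\cite{rv,kmr}. Related discrepancy estimates for random Cayley sum graphs are in~\cite{mrazovic,ks}. The exact constant in Thm.~\ref{thm:asym} comes from Krivine's theorem~\cite{krivine}.

Sec.~\ref{sec:problem} defines the class of gains, and Sec.~\ref{sec:exact} treats exact proxies. The test systems are analyzed in Sec.~\ref{sec:test}. They are used for the classification in Sec.~\ref{sec:rigid} and for the trade-off in Sec.~\ref{sec:cost}. Sec.~\ref{sec:examples} gives examples on the limits of the results.

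\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, and $\norm{\cdot}_p$ is the norm of $L_p(\R)$ or $\ell_p(\Z)$. $C_c^n$ is the space of continuous, compactly supported functions $\R\to\R^n$, and $C_c=C_c^1$. A \emph{cutoff} is a function in $C_c$ with values in $[0,1]$. The tent function is $\psi(t)=\max\{1-|t|,0\}$. The letters $c,C,C'$ denote positive absolute constants which may change between lines.

\section{Signal Norms and Problem Statement}\label{sec:problem}

A \emph{system} $G$ is a map $w\mapsto g*w$, where the impulse response $g$ is real, matrix valued, square integrable, and zero for $t<0$. Then $\norm{G}_{H_2}=\norm{g}_2$, and the dual $G^\top$ has impulse response $g(t)^\top$. A \emph{stable ODE} is a system with a strictly proper, stable, rational transfer function. By completeness of the Laguerre functions, stable ODEs are dense in the $H_2$ norm.

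\subsection{Time-Domain Norms and Induced Gains}

\begin{defn}\label{def:norm}
A norm $\norm{\cdot}_X$ on $C_c$ is a \textbf{time-domain norm} if it is invariant under time shifts and $|u|\le|v|$ implies $\norm{u}_X\le\norm{v}_X$. For continuous $z:\R\to\R^n$, we set
\[
\norm{z}_X:=\sup\{\norm{y}_X:\ y\in C_c,\ |y|\le|z|\}.
\]
We write $\B_X$ for the unit ball in $C_c^n$, with $n$ given by context.
\end{defn}

\begin{defn}\label{def:proxy}
Given time-domain norms $X$ and $Y$, define
\[
\norm{G}_{Y,X}:=\sup_{w\in\B_X}\norm{g*w}_Y .
\]
The pair $(X,Y)$ is \textbf{admissible} if $\norm{G}_{Y,X}\le\norm{G}_{H_2}$ for all stable SISO ODEs. It is a \textbf{$K$-proxy} if, in addition, $\norm{G}_{H_2}\le K\norm{G}_{Y,X}$ for all stable SISO ODEs.
\end{defn}

Any pair whose gain is equivalent to the SISO $H_2$ norm becomes a $K$-proxy after rescaling $X$. The pairs $(L_1,L_2)$ and $(L_2,L_\infty)$ are $1$-proxies, and their gains are~\cite{wilson,chbw}
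\begin{equation}\label{eq:standard}
\norm{G}_{2,i}=\max_{|\alpha|=1}\norm{g\alpha}_2,\quad
\norm{G}_{\infty,2}=\max_{|\alpha|=1}\norm{g^\top\alpha}_2 .
\end{equation}

\subsection{A Symmetric Form of the Gain}

For a time-domain norm $X$, define
\begin{align*}
\norm{v}_{X'}&:=\sup\{\ip{v}{z}:\ z\in\B_X\},\\
m_X(h)&:=\sup\{\norm{u}_1:\ u\in\B_X,\ \operatorname{supp}u\subset[0,h]\}.
\end{align*}
The function $m_X$ is nondecreasing, with limits $m_X(0^+)$ and $m_X(\infty)$. The following facts are standard for function spaces. We prove them because Defn.~\ref{def:norm} assumes so little.

\begin{lem}\label{lem:basic}
Let $X$ be a time-domain norm and $u,\phi\in C_c$.
\begin{enumerate}
\item $\norm{u*\phi}_X\le\norm{\phi}_1\norm{u}_X$.
\item $m_X(h)<\infty$ for $h<\infty$, and for $u\neq0$,
\[m_X(0^+)\norm{u}_X\le\norm{u}_1\le m_X(\infty)\norm{u}_X.\]
\item $X'$ is a time-domain norm, and every continuous $z:\R\to\R^n$ satisfies $\norm{z}_X=\sup_{v\in\B_{X'}}\int v^\top z$.
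\end{enumerate}
\end{lem}
\begin{proof}
By monotonicity, uniform convergence with supports in a fixed compact set implies convergence in $X$. Statement 1) follows by approximating $u*\phi$ with Riemann sums of shifts of $u$.

For 2), take a cutoff $\kappa\ne0$ supported in $[0,1]$ and a cutoff $\phi$ equal to $1$ on $[-h,1]$. If $\operatorname{supp}u\subset[0,h]$, then $|u|*\phi\ge\norm{u}_1\kappa$. Hence $m_X(h)\le\norm{\phi}_1/\norm{\kappa}_X$. Next, choose nonnegative $u_k\in\B_X$ supported in $[0,1/k]$ with $\norm{u_k}_1\to m_X(0^+)$. For any $u\in C_c$, we have $u_k*u\to m_X(0^+)u$ uniformly and $\norm{u_k*u}_X\le\norm{u}_1$. This gives the left inequality. The right one follows from shift invariance.

For 3), $X'$ is finite by 2) and is shift invariant. Replacing $z$ by $|z|v/(|v|+\delta)$ and letting $\delta\to0$ gives $\norm{v}_{X'}=\sup_{z\in\B_X}\int|v||z|$, so $X'$ is monotone. Using a cutoff equal to $1$ on $\operatorname{supp}v$, we also get $\int|v||z|\le\norm{v}_{X'}\norm{z}_X$ for all continuous $z$.

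Conversely, let $y\in C_c$ with $|y|\le|z|$. By the Hahn--Banach theorem, there is a functional $\ell$ of norm at most $1$ with $\ell(y)=\norm{y}_X$. Let $\kappa$ be a cutoff equal to $1$ on $\operatorname{supp}y$, let $\phi\in C_c$ be a probability density, and set $v_0(t)=\kappa(t)\ell(\phi(\cdot-t))$. Then $\ip{v_0}{f}=\ell((\kappa f)*\phi)$ for $f\in C_c$. Hence $v_0\in\B_{X'}$, and $\ip{v_0}{y}\to\norm{y}_X$ as the support of $\phi$ shrinks to $0$. Taking $v=|v_0|z/(|z|+\delta)$ with $\delta\to0$ completes the proof.
\end{proof}

Given $(X,Y)$, we define the time-domain norms
\[
\norm{u}_U:=\norm{u(-\,\cdot)}_X,\qquad \norm{v}_V:=\norm{v}_{Y'} .
\]
By Lem.~\ref{lem:basic}, $Y=V'$ and
\begin{align}
\norm{G}_{Y,X}&=\sup_{u\in\B_U,\,v\in\B_V}\Phi_g(u,v),\label{eq:sym}\\
\Phi_g(u,v)&:=\iint v(t)^\top g(s+t)u(s)\,ds\,dt.\nonumber
\end{align}
For SISO systems, $\Phi_g(u,v)=\ip{g}{u*v}$.

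\noindent\textbf{Note:} Exchanging $U$ and $V$ gives a new pair of time-domain norms, whose gain at $G$ is the old gain at $G^\top$. The exchange preserves admissibility and the $K$-proxy property, and it swaps $(L_1,L_2)$ with $(L_2,L_\infty)$.

We will measure a norm at the time scale $h$ by
\[
\gamma_U(h):=\sup_{u\in\B_U}\Big(\sum_{a\in\Z}\Big(\int_{ah}^{(a+1)h}|u|\Big)^2\Big)^{1/2}.
\]
Translating the grid does not change this quantity.

\begin{lem}\label{lem:adm}
Let $(X,Y)$ be admissible. Then the gain is continuous in the $H_2$ norm in each fixed dimension. For scalar $u\in\B_U$, $v\in\B_V$ and all $h>0$,
\begin{equation}\label{eq:product}
\norm{u*v}_2\le1,\qquad \gamma_U(h)\gamma_V(h)\le\sqrt{2h}.
\end{equation}
If $(X,Y)$ is a $K$-proxy, then every compactly supported $f\in L_2$ satisfies
\begin{equation}\label{eq:norming}
\norm{f}_2\le K\sup_{u\in\B_U,\,v\in\B_V}\ip{f}{u*v}.
\end{equation}
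\end{lem}
\begin{proof}
Shift $u$ so that $u*v$ is supported in $[0,\infty)$. Since $\ip{g}{u*v}\le\norm{g}_2$ for a dense set of $g\in L_2[0,\infty)$, we have $\norm{u*v}_2\le1$. Applying this to each component gives $\norm{G}_{Y,X}\le\sum_{i,j}\norm{g_{ij}}_2$, which implies continuity. Eqn.~\eqref{eq:norming} follows by density and a shift.

Now let $u,v\ge0$, and let $x(a),y(b)$ be their integrals over cells $a,b$ of the grid $h\Z$. Then $u*v$ is a sum of nonnegative functions indexed by $(a,b)$, each with integral $x(a)y(b)$ and support in $I_{a+b}:=[(a+b)h,(a+b+2)h]$. By Cauchy--Schwarz, for any measurable $E\subset\R$,
\begin{equation}\label{eq:cells}
\sum_{(a,b):\,I_{a+b}\subset E}x(a)^2y(b)^2\le2h\int_E(u*v)^2 .
\end{equation}
Taking $E=\R$ proves the second bound in Eqn.~\eqref{eq:product}.
\end{proof}

Since $\gamma_U(h)$ and $\gamma_V(h)$ are positive, both are finite for an admissible pair.

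\subsection{Problem Formulation}

We compare a time-domain norm with $L_p$ using
\[
d(X,L_p):=\sup_{0\ne u\in C_c}\frac{\norm{u}_X}{\norm{u}_p}\cdot\sup_{0\ne u\in C_c}\frac{\norm{u}_p}{\norm{u}_X}.
\]
For a class $\mcl G$ of systems closed under duality, the \emph{asymmetry} of the gain is
\[
D(\mcl G):=\sup_{0\ne G\in\mcl G}\norm{G^\top}_{Y,X}/\norm{G}_{Y,X}.
\]
The gain is self-dual on $\mcl G$ exactly when $D(\mcl G)=1$. Our goals are to find all $K$-proxies, to find the least asymmetry among them, and to determine how much accuracy is lost when less asymmetry is required.

\section{Exact Proxies}\label{sec:exact}

We begin with $K=1$. The proof uses an impulse response which can be written as a convolution of nonnegative measures only if one factor has very short support.

\begin{thm}\label{thm:exact}
A pair of time-domain norms is a $1$-proxy if and only if, for some $\lambda>0$, it equals $(\lambda\norm{\cdot}_1,\lambda\norm{\cdot}_2)$ or $(\lambda\norm{\cdot}_2,\lambda\norm{\cdot}_\infty)$.
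\end{thm}
\begin{proof}
Sufficiency follows from Eqn.~\eqref{eq:standard}. For necessity, fix $0<h<T$, and let
\[
S=[0,T]\cup[3T,3T+h],\qquad g=\mathbf 1_S/\sqrt{T+h}.
\]
By Eqn.~\eqref{eq:norming} and monotonicity, there are nonnegative $u_n\in\B_U$ and $v_n\in\B_V$ with $\ip{g}{u_n*v_n}\to1$. Since $\norm{u_n*v_n}_2\le1$, any such sequence satisfies $u_n*v_n\to g$ in $L_2$.

\noindent\textbf{Localization.} Let $L=4T$, and let $x_n,y_n$ be the integrals of $u_n,v_n$ over the cells of the grid $L\Z$. These sequences are bounded in $\ell_2$ by $\gamma_U(L)$ and $\gamma_V(L)$. Only pairs of cells with $a+b\in\{-1,0\}$ contribute on $(0,L)$, so
\begin{equation}\label{eq:loc}
\ip{g}{u_n*v_n}\le2\norm{g}_\infty\norm{x_n}_2\norm{y_n}_2 .
\end{equation}
Thus $\liminf\norm{y_n}_2>0$. Eqn.~\eqref{eq:cells} with $E=\R\setminus(0,L)$ gives
\[
\sum_b y_n(b)^2\sum_{a:\,a+b\notin\{-1,0\}}x_n(a)^2\to0 .
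\]
Hence the inner sum tends to zero for some choice $b=b_n$. Shifting $u_n$ and $v_n$ in opposite directions, we may take $b_n=0$. Multiply $u_n$ by a fixed cutoff equal to $1$ on $[-L,L]$. By Eqn.~\eqref{eq:loc}, applied to the discarded part, this changes $\ip{g}{u_n*v_n}$ by $o(1)$. The inner product now depends on $v_n$ only on a fixed interval, so we may cut off $v_n$ as well.

\noindent\textbf{Factorization.} All supports now lie in a fixed interval, and the $L_1$ norms are bounded by Lem.~\ref{lem:basic}. Along a subsequence, $u_n$ and $v_n$ converge weakly to nonnegative measures $\mu$ and $\nu$ with $\mu*\nu=g$. Therefore $\operatorname{supp}\mu+\operatorname{supp}\nu=S$. After opposite shifts, both supports have minimum $0$, and so both lie in $S$. Their maxima sum to $3T+h$. One maximum is then at least $3T$, and the other is at most $h$.

\noindent\textbf{Identification.} Take $T=k$ and $h=1/k$ for $k\ge2$. After exchanging $U$ and $V$ if necessary, $\mu$ is supported in $[0,h]$ for infinitely many $k$. For these $k$, a cutoff shows that $\mu(\R)\le m_U(2h)$. For any nonnegative $u\in\B_U$, Eqn.~\eqref{eq:product} gives $\norm{u_n*u*v_n}_2\le\norm{u_n}_1$, and hence
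\[
\norm{u*g}_2\le\mu(\R)\le m_U(2/k).
\]
The left side tends to $\norm{u}_1$ as $k\to\infty$. Thus $M:=m_U(\infty)=m_U(0^+)$, and Lem.~\ref{lem:basic} gives $\norm{\cdot}_U=\norm{\cdot}_1/M$. For $f\in C_c$, we then have
\[
\norm{f}_2=\sup_{u\in\B_U,\,v\in\B_V}\ip{f}{u*v}=M\norm{f}_{V'} .
\]
The last equality follows from $\norm{u*v}_V\le M$ and from letting $u$ approach an impulse of mass $M$. Since $Y=V'$, we obtain the first pair with $\lambda=1/M$. The exchanged case gives the second pair.
\end{proof}

\section{A Family of Transport Systems}\label{sec:test}

If $K>1$, then $u*v$ need only be correlated with $g$, and the argument by supports fails. We use instead the class $\mcl F_N$ of systems, of any input and output dimensions, with
\begin{equation}\label{eq:class}
g(t)=\sum_{k=1}^NG_k\,\psi(t/h-k).
\end{equation}
Here $h>0$, $N\ge4$, and $T:=Nh$. We set $G_k=0$ for other $k$. Integration over each cell gives
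\begin{equation}\label{eq:riesz}
\frac h3\sum_k|G_k|^2\le\norm{g}_2^2\le h\sum_k|G_k|^2 .
\end{equation}
Eqn.~\eqref{eq:class} is the impulse response of the transport equation
\begin{align*}
\partial_t\xi(t,s)&=-\partial_s\xi(t,s)+h^{-1}\mathbf 1_{[0,h]}(s)w(t),\\
\xi(t,0)&=0,\qquad z(t)=\sum_{k=1}^NG_k\int_{kh}^{(k+1)h}\xi(t,s)\,ds,
\end{align*}
on $[0,T+h]$. Splitting this interval into cells gives coupled transport equations with constant coefficients, which belong to the PIE class used in~\cite{braghini}.

\subsection{Reduction to Sequences}

For finitely supported sequences $x,y$, define
\[
\Lambda(x,y):=\sum_{a,b}y(b)^\top G_{a+b}\,x(a).
\]
Define blocks by $x^j(a)=x(a+jN)$ for $0\le a<N$ and $y^j(b)=y(b-jN)$ for $-N<b\le N$, with all other entries zero. The blocks are supported in $W:=\{-N,\dots,N\}$, and
\begin{equation}\label{eq:blocks}
\Lambda(x,y)=\sum_{j\in\Z}\Lambda(x^j,y^j).
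\end{equation}

\begin{lem}\label{lem:sample}
Let $u\in\B_U$, $v\in\B_V$ and $r\in[0,1)$. Let $x_r(a)$ be the integral of $u$ over the cell $\{s:\lfloor s/h+r\rfloor=a\}$, and let $y_r(b)$ be the integral of $v$ over the cell $\{t:\lceil t/h-r\rceil=b\}$. Then, for $G\in\mcl F_N$,
\[
\Phi_g(u,v)=\int_0^1\Lambda(x_r,y_r)\,dr .
\]
Moreover, for each $r$, the blocks of $x=x_r$ and $y=y_r$ satisfy
\begin{align*}
\textstyle\sum_j\norm{x^j}_2^2&\le\gamma_U(h)^2,&\textstyle\sum_j\norm{x^j}_1^2&\le\gamma_U(T)^2,\\
\textstyle\sum_j\norm{y^j}_2^2&\le4\gamma_V(h)^2,&\textstyle\sum_j\norm{y^j}_1^2&\le4\gamma_V(T)^2 .
\end{align*}
\end{lem}
\begin{proof}
Suppose $s$ and $t$ lie in cells $a$ and $b$, and let $\eta$ be the fractional part of $s/h+r$. Then
\begin{equation}\label{eq:round}
a+b=\lceil(s+t)/h-\eta\rceil .
\end{equation}
If $r$ is uniform on $[0,1)$, so is $\eta$. Hence $a+b=k$ with probability $\psi((s+t)/h-k)$, which proves the identity. The bounds follow from the definition of $\gamma$, since $x^j$ comes from one cell of a grid of step $T$, and $y^j$ comes from two adjacent cells of such a grid.
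\end{proof}

\subsection{Impulse Responses with Random Signs}

For $\eps\in\{-1,1\}^N$, let $G_\eps\in\mcl F_N$ be the SISO system with $G_k=\eps_k$. Its form is $\Lambda_\eps(x,y)=\ip{\eps}{x*y}$, and $\norm{G_\eps}_{H_2}\ge\sqrt{T/3}$. The first estimate below loses a logarithmic factor. The second removes that factor when $\norm{x}_1/\norm{x}_2$ is small.

\begin{lem}\label{lem:signs}
Let $\eps$ be uniformly random. Each of the following holds with probability at least $3/4$, simultaneously for all real $x,y$ supported in $W$.
\begin{enumerate}
\item For $N\ge4$,
\[
|\Lambda_\eps(x,y)|\le C\log^2\!N\,\big(\norm{x}_2\norm{y}_1+\norm{x}_1\norm{y}_2\big).
\]
\item For a fixed even $p\ge4$ and $N\ge N_0(p)$,
\begin{multline*}
|\Lambda_\eps(x,y)|\le(3N)^{1/p}\big(\sqrt p\,\norm{x}_2+N^{-1/(3p)}\norm{x}_1\big)\\
\times\norm{y}_1^{1-2/p}\norm{y}_2^{2/p}.
\end{multline*}
\end{enumerate}
\end{lem}
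\begin{proof}
We use the inequalities of Hoeffding, McDiarmid and Khintchine, as found in~\cite{blm}.

\noindent\textbf{Proof of 1).} Let $s\in[1,4N]$ be a power of two. Let $P_s$ be the set of $x$ supported in $W$ with $\norm{x}_2\le1$ and $\norm{x}_1\le s$. Let $\norm{x}_*$ be the largest modulus of the discrete Fourier transform of $x$ modulo $4N+1$. By Parseval's identity, $\norm{x*y}_2\le\norm{x}_*\norm{y}_2$ for $x,y$ supported in $W$.

Fix $i\ge1$ and $\delta=2^{-i}s$. Each $x\in P_s$ is the mean of a random vector with values in $\{0\}\cup\{\pm se_a:a\in W\}$, where $e_a$ is a unit coordinate vector. Average $m=\lceil C4^i\log N\rceil$ independent copies. By Hoeffding's inequality, a given real or imaginary part of a Fourier coefficient has error above $\delta/8$ with probability at most $2\exp(-m4^{-i}/128)$. Thus some such average is within $\delta/4$ of $x$ in $\norm{\cdot}_*$. There are at most $(4N+3)^m$ averages. Choosing a point of $P_s$ in each of the corresponding balls which meets $P_s$, we get a $\delta/2$-net contained in $P_s$.

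For $x,x',y,y'\in P_s$, we have
\[
\norm{x*y-x'*y'}_2\le\norm{x-x'}_*+\norm{y-y'}_* .
\]
Hence $\{x*y:x,y\in P_s\}$ has a $2^{-i}s$-net $F_i$ in $\ell_2$ with at most $\exp(C4^i\log^2N)$ elements. Since $\norm{x*y}_2\le s$, we may take $F_0=\{0\}$.

For fixed $f$, the event $|\ip{\eps}{f}|>\tau\norm{f}_2$ has probability at most $2e^{-\tau^2/2}$. By a union bound, if $C'$ is large enough, then with probability at least $3/4$,
\[
|\ip{\eps}{f-f'}|\le C'2^i\log N\,\norm{f-f'}_2
\]
for all $s$, all $i\ge1$, and all $f\in F_i$, $f'\in F_{i-1}$. Now approximate $x*y$ by a point of each of $F_0,\dots,F_J$, where $J=\lceil\log_2N\rceil$. The approximations at levels $i-1$ and $i$ differ by at most $3\cdot2^{-i}s$. Therefore, for $x,y\in P_s$,
\[
|\ip{\eps}{x*y}|\le3C'Js\log N+\sqrt N\,2^{-J}s\le Cs\log^2N .
\]
To conclude, normalize $\norm{x}_2=\norm{y}_2=1$ and take the least power of two $s\ge\max\{\norm{x}_1,\norm{y}_1\}$.

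\noindent\textbf{Proof of 2).} Let $z(b)=\sum_a\eps_{a+b}x(a)$ for $b\in W$. Then
\begin{align*}
\norm{z}_p^p&=\sum_{\mathbf a\in W^p}x(a_1)\cdots x(a_p)\,S_{\mathbf a},\\
S_{\mathbf a}&:=\sum_{b\in W}\eps_{a_1+b}\cdots\eps_{a_p+b}.
\end{align*}
Changing one sign changes $S_{\mathbf a}$ by at most $2p$. By McDiarmid's inequality, $|S_{\mathbf a}-\mathbb ES_{\mathbf a}|>N^{2/3}$ has probability at most $2\exp(-N^{1/3}/(2p^2))$. There are $(2N+1)^p$ choices of $\mathbf a$, so for $N\ge N_0(p)$ none of these events occurs, with probability at least $3/4$. In that case Khintchine's inequality gives, for all $x$,
\begin{align*}
\norm{z}_p^p&\le\mathbb E\norm{z}_p^p+N^{2/3}\norm{x}_1^p\\
&\le3Np^{p/2}\norm{x}_2^p+N^{2/3}\norm{x}_1^p .
\end{align*}
Finally, $|\Lambda_\eps(x,y)|\le\norm{z}_p\norm{y}_1^{1-2/p}\norm{y}_2^{2/p}$ by H\"older's inequality.
\end{proof}

\section{Classification and Asymmetry of Proxies}\label{sec:rigid}

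\subsection{Every Proxy Is Equivalent to a Standard One}

We can now prove the main result.

\begin{thm}\label{thm:rigid}
Let the time-domain norms $(X,Y)$ form a $K$-proxy. Then one of the following holds.
\begin{enumerate}
\item $d(X,L_1)$ and $d(Y,L_2)$ are at most $CK^2\log2K$.
\item $d(X,L_2)$ and $d(Y,L_\infty)$ are at most $CK^2\log2K$.
\end{enumerate}
\end{thm}
\begin{proof}
We first show that for all $h>0$ and all $N\ge N_1(K)$,
\begin{equation}\label{eq:rho}
\rho:=\min\Big\{\frac{\gamma_U(T)}{\gamma_U(h)},\frac{\gamma_V(T)}{\gamma_V(h)}\Big\}\le Q:=CK\sqrt{\log2K}.
\end{equation}
By symmetry, suppose the minimum is attained by $U$. Then Eqn.~\eqref{eq:product} at scale $T$ gives
\begin{equation}\label{eq:cross}
\gamma_U(T)\gamma_V(h)\le\gamma_U(h)\gamma_V(T)\le\sqrt{2T}/\rho .
\end{equation}
Let $p=2+2\lceil\log2K\rceil$. For $N\ge N_0(p)$, choose $\eps$ satisfying both statements of Lem.~\ref{lem:signs}. By Eqn.~\eqref{eq:norming},
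\begin{equation}\label{eq:detect}
\norm{G_\eps}_{Y,X}\ge K^{-1}\sqrt{T/3}.
\end{equation}

\noindent\textbf{A logarithmic bound on $\rho$.} Apply statement 1) to each block in Eqn.~\eqref{eq:blocks}. By Cauchy--Schwarz, Lem.~\ref{lem:sample} and Eqn.~\eqref{eq:cross},
\begin{align*}
\norm{G_\eps}_{Y,X}&\le C\log^2\!N\,\big(\gamma_U(h)\gamma_V(T)+\gamma_U(T)\gamma_V(h)\big)\\
&\le C\log^2\!N\,\sqrt T/\rho .
\end{align*}
Hence $\rho\le CK\log^2N$. For $N\ge N_1(K)$, this implies
\[
N^{-1/(3p)}\gamma_U(T)\le\gamma_U(h).
\]

\noindent\textbf{A uniform bound on $\rho$.} Now apply statement 2) to each block. Using H\"older's inequality in $j$, Lem.~\ref{lem:sample}, and the last display, we get
\begin{align*}
\norm{G_\eps}_{Y,X}&\le C\sqrt p\,N^{1/p}\gamma_U(h)\,\gamma_V(T)^{1-2/p}\gamma_V(h)^{2/p}\\
&\le C\sqrt p\,N^{1/p}\big(\sqrt{2T}/\rho\big)^{1-2/p}\big(\sqrt{2h}\big)^{2/p}\\
&=C\sqrt{2pT}\,\rho^{-(1-2/p)} .
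\end{align*}
The second line uses Eqns.~\eqref{eq:cross} and~\eqref{eq:product}. Comparison with Eqn.~\eqref{eq:detect} gives $\rho\le(CK\sqrt p)^{1+2/(p-2)}$. By the choice of $p$, the factor $(CK\sqrt p)^{2/(p-2)}$ is bounded by an absolute constant. This proves Eqn.~\eqref{eq:rho}.

\noindent\textbf{Identification of $U$.} Take $h=1/k$ and $N=k^2$. After exchanging $U$ and $V$ if necessary, there are infinitely many $k$ for which
\[
m_U(k)\le\gamma_U(k)\le Q\gamma_U(1/k)\le Q\gamma_U(1).
\]
The last inequality holds because the grid $k^{-1}\Z$ refines $\Z$. All limits below are taken along these $k$. We obtain
\begin{equation}\label{eq:M}
0<M:=m_U(\infty)\le Q\liminf\gamma_U(1/k)<\infty .
\end{equation}
For $u\in\B_U$, the integral of $|u|$ is at most $M$ over $\R$ and at most $m_U(2h)$ over a cell of length $h$. Thus $\gamma_U(h)^2\le Mm_U(2h)$, and Eqn.~\eqref{eq:M} gives $M\le Q^2m_U(0^+)$. By Lem.~\ref{lem:basic}, $d(U,L_1)\le Q^2$.

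\noindent\textbf{Identification of $V$.} For $v\in\B_V$, uniform continuity of $v$ and Eqns.~\eqref{eq:product} and~\eqref{eq:M} give
\[
\norm{v}_2\le\limsup\sqrt k\,\gamma_V(1/k)\le\sqrt2\,Q/M .
\]
Conversely, $\norm{u*v}_V\le M$ for $u\in\B_U$ and $v\in\B_V$. Eqn.~\eqref{eq:norming} then gives $\norm{f}_2\le KM\norm{f}_{V'}$ for $f\in C_c$. By Lem.~\ref{lem:basic}, $\norm{v}_V\le KM\norm{v}_2$ for $v\in C_c$. Hence $d(V,L_2)\le\sqrt2KQ$.

Time reversal preserves these distances, and $d(V',L_{q'})\le d(V,L_q)$ for conjugate exponents $q,q'$. Since $Y=V'$, statement 1) follows. The exchanged case gives statement 2).
\end{proof}

\subsection{The Standard Proxies Have the Least Asymmetry}

Thm.~\ref{thm:rigid} leaves open whether an equivalent pair could be self-dual for a small number of channels. We now rule this out. We use Krivine's theorem in the following form~\cite{krivine,rosenthal,lemberg}.

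\begin{lem}[Krivine]\label{lem:krivine}
For every basic sequence $(f_j)$ in a Banach space, there is $p\in[1,\infty]$ with the following property. For all $n$ and $\delta>0$, there are linear combinations $g_1,\dots,g_n$ of disjoint finite sets of the $f_j$ such that, for all $\alpha\in\R^n$,
\[
\textstyle\norm{\alpha}_p\le\norm{\sum_i\alpha_ig_i}\le(1+\delta)\norm{\alpha}_p .
\]
\end{lem}

Let $\mcl G_n$ be the class of stable ODEs with at most $n$ inputs and at most $n$ outputs.

\begin{thm}\label{thm:asym}
For every $K<\infty$, every $K$-proxy satisfies $D(\mcl G_n)\ge\sqrt n$ for all $n\ge1$. Equality holds for $\norm{\cdot}_{2,i}$ and $\norm{\cdot}_{\infty,2}$.
\end{thm}
\begin{proof}
Exchanging $U$ and $V$ preserves $D(\mcl G_n)$, so we may assume statement 1) of Thm.~\ref{thm:rigid}. Let $M=m_X(\infty)$ and $0<\delta<1/2$. Choose a nonnegative $w\in\B_X$ with $\norm{w}_1\ge(1-\delta)M$.

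Let $f_j(t)=\psi(t/h-2j)$ for $j\ge1$. These tents do not overlap. Any finite combination $g$ of them, with vector coefficients, satisfies $\norm{\dot g}_2=\sqrt3\,h^{-1}\norm{g}_2$. Hence
\[
\big\lVert g*w-\norm{w}_1g\big\rVert_2\le\frac{\sqrt3}{h}\norm{g}_2\int|s|w(s)\,ds .
\]
Since $Y$ is equivalent to $L_2$, we can fix $h$ so large that
\begin{equation}\label{eq:slow}
\norm{g*w}_Y\ge(1-2\delta)M\norm{g}_Y
\end{equation}
for all such $g$.

Apply Lem.~\ref{lem:krivine} to $(f_j)$ in the completion of $(C_c,\norm{\cdot}_Y)$. Disjoint combinations are orthogonal in $L_2$, so the sequence is basic and necessarily $p=2$. Let $G$ have one input and the impulse response $g=(g_1,\dots,g_n)^\top$. Since $|g|=|\sum_ig_i|$, we have $\norm{g}_Y\ge\sqrt n$. By Eqn.~\eqref{eq:slow},
\[
\norm{G}_{Y,X}\ge(1-2\delta)M\sqrt n .
\]
For the dual, let $\bar w\in\B_X$ have $n$ components. Approximation by Riemann sums gives
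\[
\norm{g^\top*\bar w}_Y\le\int\norm{g^\top\bar w(s)}_Y\,ds\le(1+\delta)M .
\]
By Lem.~\ref{lem:adm}, we may replace $G$ by a stable ODE with an arbitrarily small change in both gains. Since $\mcl G_n$ is closed under duality, letting $\delta\to0$ gives $D(\mcl G_n)\ge\sqrt n$.

For either standard proxy, Eqn.~\eqref{eq:standard} gives $\norm{G^\top}\le\norm{G}_{H_2}\le\sqrt n\norm{G}$ on $\mcl G_n$, as in~\cite[Prop.~7]{braghini}. This proves the equality.
\end{proof}

\section{The Cost of Self-Duality}\label{sec:cost}

By Thm.~\ref{thm:asym}, an admissible gain with less asymmetry underestimates the SISO $H_2$ norm by an unbounded factor. We now determine how this factor grows on the transport systems. For any fixed $h>0$, define
\[
K_N:=\sup_{\substack{0\ne G\in\mcl F_N\\ G\text{ SISO}}}\frac{\norm{G}_{H_2}}{\norm{G}_{Y,X}},\qquad D_N:=D(\mcl F_N).
\]

\subsection{A Lower Bound for All Admissible Pairs}

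\begin{thm}\label{thm:lower}
Every admissible pair of time-domain norms satisfies, for all $h>0$ and $N\ge4$,
\[
K_N^2D_N\ge c\sqrt N/\log^4N .
\]
In particular, if the gain is self-dual on $\mcl F_N$, then $K_N\ge cN^{1/4}/\log^2N$.
\end{thm}
\begin{proof}
Let $R\in\mcl F_N$ have one input, $N$ outputs, and coefficients $G_k=e_k$. Denote its impulse response by $g_R$. We bound the gain of $G_\eps$ by those of $R$ and $R^\top$.

The forms of $R$ and $R^\top$ are bounded by $\norm{x}_2\norm{y}_1$ and $\norm{x}_1\norm{y}_2$, respectively. By Eqn.~\eqref{eq:blocks} and Lem.~\ref{lem:sample},
\begin{align*}
\norm{R}_{Y,X}&\le2\gamma_U(h)\gamma_V(T),\\
\norm{R^\top}_{Y,X}&\le2\gamma_U(T)\gamma_V(h).
\end{align*}
By Eqn.~\eqref{eq:product}, the product of these gains is at most $8\sqrt{hT}$. Their ratio is at most $D_N$ in either order, so
\begin{equation}\label{eq:Rupper}
\max\{\norm{R}_{Y,X},\norm{R^\top}_{Y,X}\}\le\sqrt{8D_N}\,(hT)^{1/4}.
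\end{equation}

Next, take scalar $u\in\B_U$ and $v\in\B_V$, and let $x=x_r$, $y=y_r$ be as in Lem.~\ref{lem:sample}. We claim that
\begin{equation}\label{eq:Rlower}
\textstyle\sum_j\norm{x^j}_2\norm{y^j}_1\le14\sqrt3\,\norm{R}_{Y,X}.
\end{equation}
Let $z(t)=\int g_R(s+t)|u(s)|\,ds$, so that $\norm{z}_Y\le\norm{R}_{Y,X}$. The entries of $g_R$ are nonnegative and sum to $1$ on $[h,T]$. At most three of them are nonzero on an interval of length $h$. Summing over the cells $I$ used to define $x$, we obtain
\[
|z(t)|^2\ge\frac13\sum_{I:\ I+t\subset[h,T]}\Big(\int_I|u|\Big)^2 .
\]
Suppose $I$ is a cell of the block $x^j$ and $t$ lies in a cell of the block $y^j$. By Eqn.~\eqref{eq:round}, $I+t\subset[-T,2T]$. Since $N\ge4$, there is an integer $i$ with $|i|\le3$ and $I+t-iT/2\subset[h,T]$. For all such $t$, therefore,
\[
\norm{x^j}_2\le\sqrt3\sum_{|i|\le3}|z(t-iT/2)| .
\]
Multiply by $|v(t)|$, integrate over the cells of $y^j$, and sum over $j$. Each $t$ is counted twice, and $\int|v(t)||z(t-\tau)|\,dt\le\norm{z}_Y$ for every $\tau$. This proves Eqn.~\eqref{eq:Rlower}. The same argument, with $\int g_R(s+t)|v(t)|\,dt$ in place of $z$, gives
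\[
\textstyle\sum_j\norm{x^j}_1\norm{y^j}_2\le14\sqrt3\,\norm{R^\top}_{Y,X}.
\]

Finally, choose $\eps$ satisfying statement 1) of Lem.~\ref{lem:signs}. Applying it to each block and using Lem.~\ref{lem:sample} and Eqn.~\eqref{eq:Rupper}, we get
\[
K_N^{-1}\sqrt{T/3}\le\norm{G_\eps}_{Y,X}\le C\log^2\!N\,\sqrt{D_N}\,(hT)^{1/4}.
\]
Since $T=Nh$, the result follows by squaring.
\end{proof}

\noindent\textbf{Note:} The proof uses the asymmetry only for the single system $R$, which has $N$ outputs. It uses admissibility on all stable SISO ODEs, as in Defn.~\ref{def:proxy}.

\subsection{Lebesgue Pairs Attain the Trade-Off}

\begin{thm}\label{thm:upper}
Let $0\le\theta\le1/4$, $1/p=1-\theta$, and $1/q=1/2-\theta$. Then $(L_p,L_q)$ is admissible, and for all $h>0$ and $N\ge4$,
\[
K_N\le6N^{\theta},\qquad D_N\le12N^{1/2-2\theta}.
\]
For $\theta=1/4$, the pair is $(L_{4/3},L_4)$ and its gain is self-dual on all systems.
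\end{thm}
\begin{proof}
Admissibility is Young's inequality. Here $U=L_p$ and $V=L_{q'}$, where $1/q'=1/2+\theta$ and $p\le q'\le2$. For $\theta=1/4$ we have $U=V$, so self-duality follows from Eqn.~\eqref{eq:sym}.

Let $\Gamma(G)$ be the supremum of $\Lambda(x,y)$ over $\norm{x}_p\le1$ and $\norm{y}_{q'}\le1$. We first show that, on $\mcl F_N$,
\begin{equation}\label{eq:Gamma}
\tfrac16\sqrt h\,\Gamma(G)\le\norm{G}_{Y,X}\le\sqrt h\,\Gamma(G).
\end{equation}
The upper bound follows from Lem.~\ref{lem:sample}, since $\norm{x_r}_p\le h^\theta\norm{u}_p$ and $\norm{y_r}_{q'}\le h^{1/2-\theta}\norm{v}_{q'}$. For the lower bound, let $\phi(t)=(8/h)\psi(8t/h)$ and
\[
\textstyle u=\sum_ax(a)\phi(\cdot-ah),\qquad v=\sum_by(b)\phi(\cdot-bh).
\]
Then $\norm{u}_p\norm{v}_{q'}\le\sqrt{8/h}\,\norm{x}_p\norm{y}_{q'}$, and
\[
\textstyle\Phi_g(u,v)=\sum_{|i|\le1}\beta_i\,\Lambda(x(\cdot-i),y),
\]
where $\beta_i=\int\psi(\tau/h-i)(\phi*\phi)(\tau)\,d\tau$. These weights are nonnegative and sum to $1$. Also $\beta_0\ge3/4$, since $\phi*\phi$ is supported in $[-h/4,h/4]$. Taking $(x,y)$ nearly optimal gives $\sqrt{8/h}\,\norm{G}_{Y,X}\ge\Gamma(G)/2$, which proves Eqn.~\eqref{eq:Gamma}.

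For a SISO system, the choice $x=e_0$ and Eqn.~\eqref{eq:riesz} give
\[
\Gamma(G)\ge\norm{(G_k)}_q\ge N^{-\theta}\norm{(G_k)}_2\ge N^{-\theta}\norm{g}_2/\sqrt h .
\]
This proves the bound on $K_N$.

For any $G\in\mcl F_N$, the value $\Gamma(G^\top)$ is the supremum of the form $\Lambda$ of $G$ over $\norm{x}_{q'}\le1$ and $\norm{y}_p\le1$. For such $x,y$, Eqn.~\eqref{eq:blocks} gives
\begin{align*}
\Lambda(x,y)&\le\textstyle\Gamma(G)\sum_j\norm{x^j}_p\norm{y^j}_{q'}\\
&\le\textstyle\Gamma(G)N^{1/2-2\theta}\sum_j\norm{x^j}_{q'}\norm{y^j}_p .
\end{align*}
The last sum is at most $2$, by Cauchy--Schwarz and $p,q'\le2$. The bound on $D_N$ now follows from Eqn.~\eqref{eq:Gamma}.
\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Example 1: The exponent in Thm.~\ref{thm:rigid} is optimal.}
For an integer $k\ge1$, let $Y=L_2$ and
\[
\norm{w}_X=\max\Big\{\norm{w}_1,\ k\sup_t\int_t^{t+1}|w|\Big\}.
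\]
This pair is admissible because $\norm{w}_X\ge\norm{w}_1$. Let $w$ consist of $k$ narrow, widely separated pulses of mass $1/k$. Then $\norm{w}_X=1$, and $\norm{g*w}_2\to\norm{g}_2/\sqrt k$ as the widths tend to zero and the separations tend to infinity. The pair is therefore a $K$-proxy with $K=\sqrt k$. A single narrow pulse has $\norm{w}_X=k\norm{w}_1$, so $d(X,L_1)=K^2$, while $d(X,L_2)=\infty$.

\smallskip
\noindent\textbf{Example 2: Monotonicity cannot be dropped.}
In Eqn.~\eqref{eq:sym}, take both $U$ and $V$ to be the frequency-domain norm $(\frac1{2\pi}\int|\hat u(\omega)|^4d\omega)^{1/4}$, which is shift invariant. By Parseval's identity and H\"older's inequality, the resulting gain is
\[
\Big(\frac1{2\pi}\int\sigma_{\max}(\hat g(\omega))^2\,d\omega\Big)^{1/2}.
\]
This value is approached by taking $\hat u$ and $\hat v$ along leading singular vectors, with magnitudes proportional to $\sigma_{\max}^{1/2}$. The gain is self-dual and equals the $H_2$ norm on SISO systems. The obstruction in Thm.~\ref{thm:asym} therefore depends on measuring signals through their magnitudes in time.

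\section{Conclusions}

Among gains induced by shift-invariant norms of the pointwise Euclidean magnitude which are monotone, impulse-to-energy and energy-to-peak are the only proxies for the $H_2$ norm, up to equivalence. They also have the least possible asymmetry, $\sqrt n$, for each number of channels $n$. Within this class, the exchange of two proxies in~\cite{braghini} cannot be replaced by the invariance of a single one, even for ODEs. On transport equations with $N$ output cells, the best self-dual admissible gain loses a factor between $cN^{1/4}/\log^2N$ and $6N^{1/4}$. We have not determined whether the logarithmic factors in Thms.~\ref{thm:rigid} and~\ref{thm:lower} are necessary.

\begin{thebibliography}{99}
\bibitem{iwasaki} T.~Iwasaki, ``Robust performance analysis for systems with structured uncertainty,'' \emph{Int. J. Robust Nonlinear Control}, vol.~6, 1996.
\bibitem{wilson} D.~A. Wilson, ``Convolution and Hankel operator norms for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.
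\bibitem{rotea} M.~A. Rotea, ``The generalized $H_2$ control problem,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{braghini} D.~Braghini, T.~Thomas, S.~Shivakumar, J.~M. Velni, and M.~M. Peet, ``Dual representations and proxy characterization of $H_2$ norm for partial integral equations,'' arXiv:2610.21355, 2026.
\bibitem{chbw} V.~Chellaboina, W.~M. Haddad, D.~S. Bernstein, and D.~A. Wilson, ``Induced convolution operator norms of linear dynamical systems,'' \emph{Math. Control Signals Systems}, vol.~13, 2000.
\bibitem{peregudin} A.~Peregudin and I.~Furtat, ``New duality relations in linear systems and optimal control under bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{thomas} T.~Thomas, S.~Shivakumar, and J.~M. Velni, ``Impulse-to-peak-output norm optimal state-feedback control of linear PDEs,'' arXiv:2604.03399, 2026.
\bibitem{lubalas} W.~W. Lu and G.~J. Balas, ``A comparison between Hankel norms and induced system norms,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.
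\bibitem{frobenius} V.~Chellaboina and W.~M. Haddad, ``Is the Frobenius matrix norm induced?'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{zhou} K.~Zhou, K.~Glover, B.~Bodenheimer, and J.~Doyle, ``Mixed $H_2$ and $H_\infty$ performance objectives I: Robust performance analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{hormander} L.~H\"ormander, ``Estimates for translation invariant operators in $L^p$ spaces,'' \emph{Acta Math.}, vol.~104, 1960.
\bibitem{cowling} M.~G. Cowling and J.~J.~F. Fournier, ``Inclusions and noninclusion of spaces of convolution operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~221, 1976.
\bibitem{krepela} M.~K\v{r}epela, ``Convolution in rearrangement-invariant spaces defined in terms of oscillation and the maximal function,'' \emph{Z. Anal. Anwend.}, vol.~33, 2014.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
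\bibitem{kmr} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{mrazovic} R.~Mrazovi\'c, ``Extractors in Paley graphs: A random model,'' \emph{European J. Combin.}, vol.~54, 2016.
\bibitem{ks} S.~V. Konyagin and I.~D. Shkredov, ``On subgraphs of random Cayley sum graphs,'' arXiv:1710.07230, 2017.
\bibitem{krivine} J.-L. Krivine, ``Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es,'' \emph{Ann. of Math.}, vol.~104, 1976.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{rosenthal} H.~P. Rosenthal, ``On a theorem of J.~L. Krivine concerning block finite representability of $\ell^p$ in general Banach spaces,'' \emph{J. Funct. Anal.}, vol.~28, 1978.
\bibitem{lemberg} H.~Lemberg, ``Nouvelle d\'emonstration d'un th\'eor\`eme de J.~L. Krivine sur la finie repr\'esentation de $\ell_p$ dans un espace de Banach,'' \emph{Israel J. Math.}, vol.~39, 1981.
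\end{thebibliography}

\end{document}
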